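# Every Augmentation of Bounded Complexity Is a Labeling: Linear-Size Equivalence via Spectral Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free guarantees for augmentation-based pretraining are governed by the augmentation complexity $\kappa$. Supervised labels with few classes have small complexity, and Zhai et al. (2024) posed the problem of finding more interesting augmentations with this property. We show that, as far as their theory can distinguish, there are none. For every data distribution and every augmentation, there is a noisy labeling with $O_\eta(\kappa^2)$ classes that predicts *every* square-integrable target with the same mean squared error as the augmentation, up to a factor $1\pm\eta$. The number of classes has no logarithmic factor and does not depend on the data dimension or on any eigengap. Supervised pretraining on this one labeling gives a near-optimal encoder in every dimension. For deterministic labels we find a sharp threshold: linearly many classes achieve every factor above 2, while every factor between 1 and 2 can be achieved with polynomially many classes and can require superlinearly many. As a consequence, the least complexity with which a family of tasks can be made invariant is characterized by $k$-means.

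## 1 Introduction

A data augmentation expresses the prior knowledge that a target can be predicted from a random view of the input. The spectral theory of self-supervised learning encodes this knowledge in a Markov operator, whose top eigenfunctions form the optimal encoder (HaoChen et al., 2021; Johnson et al., 2023). Zhai et al. (2024) proved generalization bounds in this setting that make no reference to a model class. The bounds depend instead on the *augmentation complexity* $\kappa$.

They also showed that $\kappa$ is exponential in the dimension for common masks. Their example of small complexity is supervised pretraining, where the "view" of an image is its class, and they asked for more interesting examples. There appears to be plenty of room for these. Gaussian noise on low-dimensional data, random hashing, and masks that leave a few tokens visible all have small complexity, yet they have a huge or infinite number of possible views.

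This work shows that the room is only apparent. Let $S\le\kappa^2$ be the trace of the augmentation's kernel.

- **Noisy labels.** Every augmentation is equivalent, with relative error $\eta$ on all targets at once, to a noisy labeling with $O_\eta(S)$ classes (Theorem 1). The equivalence preserves the spectrum and the quality of the optimal encoders (Corollary 1).
- **Deterministic labels.** A partition of the inputs, or of the views, into $O_\eta(S)$ classes loses only a factor $2+\eta$ (Theorem 2). Both the linear size and the constant 2 are optimal (Theorem 3).

Relative error is essential here. The targets of interest are those that the augmentation predicts almost perfectly, and an additive approximation of the kernel cannot tell them apart.

In Section 5 we use these results to characterize which task families admit a low-complexity augmentation. We also show that suitable labels can be built from unlabeled data.

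## 2 Problem Setup, Equivalence of Augmentations

Let $X\sim P_{\mathcal X}$ be the input and $A\sim p(\cdot\mid X)$ its view. We take the spaces $\mathcal X,\mathcal A$ to be finite, with positive marginals. No bound depends on their sizes, and Appendix E extends Theorems 1 and 2 to arbitrary spaces with $S<\infty$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants.

### 2.1 The Augmentation Operator and Its Complexity

We follow the notation of Zhai et al. (2024). Let $\Gamma f(a)=\mathbb E[f(X)\mid a]$, with adjoint $\Gamma^*g(x)=\mathbb E[g(A)\mid x]$. The operator $K=\Gamma^*\Gamma$ on $L^2(P_{\mathcal X})$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. Define

$$\kappa^2=\max_x\sum_a\frac{p(a\mid x)^2}{p(a)},\qquad S=\operatorname{Tr}K=\sum_xp(x)\sum_a\frac{p(a\mid x)^2}{p(a)}\le\kappa^2 .$$

The induced RKHS $\mathcal H_\Gamma$ is the range of $\Gamma^*$, with $\|f\|_{\mathcal H_\Gamma}^2=\langle f,K^{-1}f\rangle$. The class $\mathcal F_B(\Gamma;\epsilon)$ of soft-invariant targets consists of the $f$ with $(1-\epsilon)\|f\|_{\mathcal H_\Gamma}^2\le\|f\|^2\le B^2$. Such targets satisfy

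$$\|f\|_{\mathcal H_\Gamma}^2-\|f\|^2\le\frac{\epsilon}{1-\epsilon}B^2.\tag{1}$$

### 2.2 Prediction Error and Labelings

For any random variable $Y$ generated from $X$, let

$$\mathcal E_Y(f)=\min_b\mathbb E\big(f(X)-b(Y)\big)^2=\mathbb E\operatorname{Var}(f(X)\mid Y).$$

Then $\mathcal E_A(f)=\langle f,(I-K)f\rangle$. Thus $\mathcal E_A$ determines the RKHS, the soft-invariant classes and the optimal encoders.

A *noisy labeling with $m$ classes* is a conditional distribution of $Y\in[m]$ given $X$. Its operator $\tilde K$ has trace at most $m$. We study the converse.

> **Problem.** Given an augmentation of trace $S$, find a labeling $Y$ with as few classes as possible such that $\mathcal E_Y(f)$ is within a prescribed factor of $\mathcal E_A(f)$ for every $f$.

## 3 Noisy Labels for an Arbitrary Augmentation

> **Theorem 1.** For every data distribution, every augmentation and every $\eta\in(0,1)$, there is a noisy labeling $Y$ with at most $CS\eta^{-11}$ classes such that
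> $$(1-\eta)\,\mathcal E_A(f)\le\mathcal E_Y(f)\le(1+\eta)\,\mathcal E_A(f)\qquad\text{for all }f\in L^2(P_{\mathcal X}).$$

*Remark.* The natural attempt is to keep a few reweighted views. The result is not a labeling, because the probabilities assigned to an input $x$ no longer sum to one. There is one such constraint per input, and $|\mathcal X|$ can be arbitrarily larger than $S$. Nor can rare inputs be ignored, since they may carry all of $\mathcal E_A(f)$.

The theorem applies to any channel. For example, if $P$ is a reversible Markov chain, then $I-P^{2t}$ is within $1\pm\eta$ of the Laplacian of a chain that moves through $O_\eta(\operatorname{Tr}P^{2t})$ hidden states.

➢ **Proof Sketch of Theorem 1.** We select weighted landmark views one at a time. Each input gives each landmark a small share of its probability, proportional to the likelihood. An input is frozen once its total share drifts from its expected value.

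A barrier argument that depends on the trace and not on the dimension (Lemma 4) keeps five matrix martingales small. These show that the frozen inputs are negligible for every target and that the landmarks reproduce the prediction errors. The leftover probability is sent to reserve labels. To route it, we apply the minimax theorem and use the fact that the distance to the nearest landmark is 1-Lipschitz. The full proof is in Appendix B.

Supervised pretraining on $Y$ can now replace self-supervised pretraining on $A$. Train a $d$-dimensional encoder with a linear head to predict the rescaled one-hot vector $e_Y/\sqrt{p(Y)}$ under squared loss. The regression function has Gram operator $\tilde K$, so by the Eckart–Young theorem this extracts a top-$d$ eigenspace of $\tilde K$ (compare Zhai, 2025).

> **Corollary 1.** Let $Y$ be as in Theorem 1. The eigenvalues of $\tilde K$ satisfy $|\tilde\lambda_i-\lambda_i|\le\eta(1-\lambda_i)$ for all $i$. For every $d$ with $\lambda_{d+1}<1$, every $\tilde\Psi$ spanning a top-$d$ eigenspace of $\tilde K$, and all $B,\epsilon$,
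> $$\sup_{f\in\mathcal F_B(\Gamma;\epsilon)}\min_w\|f-w^\top\tilde\Psi\|^2\le\frac{\lambda_{d+1}+2\eta}{(1-\eta)(1-\lambda_{d+1})}\cdot\frac{\epsilon}{1-\epsilon}B^2 .$$

*Remark.* At $\eta=0$ the right side is the lower bound of Zhai et al. (2024, Proposition 4), which holds for all $d$-dimensional encoders whenever it is at most $B^2/2$. The labeling does not depend on $d$ or $\epsilon$, and the error vanishes as $\epsilon\to0$ with the number of classes held fixed.

## 4 Analyses for Deterministic Labels

Clustering methods assign a single class to each input or each view. This restriction has an exact price.

> **Theorem 2.** Let $\eta\in(0,1)$ and $m=\lceil CS\eta^{-11}\rceil$.
>
> (a) There is $c:\mathcal X\to[m]$ with $\mathcal E_{c(X)}(f)\le(2+\eta)\,\mathcal E_A(f)$ for all $f$.
>
> (b) There is $c:\mathcal A\to[m]$ with $\mathcal E_A(f)\le\mathcal E_{c(A)}(f)\le(2+\eta)\,\mathcal E_A(f)$ for all $f$. The augmentation $c(A)$ has complexity at most $\kappa$.
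>
> (c) Both statements hold with $1+\eta$ in place of $2+\eta$ if we allow $(2S/\eta)^{C/\eta^2}$ classes.

➢ **Proof Sketch of Theorem 2.** On the eigenspace above $\eta$, the noisy labels can be rounded with almost no loss, using the theorem of Marcus, Spielman and Srivastava (2015). The factor 2 in (a) appears because the rounding error of one target is itself a target. In (b) it appears because the rounding error adds to the noise of the view. For (c) we round several independent copies of the noisy label. See Appendix C.

## 5 Tightness and Consequences for Augmentation Design

### 5.1 Lower Bounds and the Hypercube Data Model

> **Theorem 3.** (a) For each $\eta\in(0,1/2]$ there are augmentations with arbitrarily large $S=\kappa^2$ for which every noisy labeling with $\mathcal E_Y\le(1+\eta)\mathcal E_A$ has more than $(S-1)/(2\eta)$ classes.
>
> (b) For each $\Lambda\in[1,2)$ there are $\gamma>0$ and augmentations of the uniform hypercube, with arbitrarily large $S=\kappa^2$, for which the following holds. Every deterministic $c$ with $\mathcal E_{c(X)}\le\Lambda\mathcal E_A$, or with $\mathcal E_{c(A)}\le\Lambda\mathcal E_A$, has at least $S^{1+\gamma}$ classes.

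In particular, the label noise in Theorem 1 is necessary.

### 5.2 Which Tasks Admit a Simple Augmentation?

Fix any family $\mathcal F$ of targets and an accuracy $\epsilon>0$. Define three quantities.

- $S^*(\epsilon)$ is the infimum of the trace over augmentations with $\mathcal E_A(f)\le\epsilon$ for all $f\in\mathcal F$.
- $m^*(\epsilon)$ is the least number of classes of a partition with $\mathcal E_{c(X)}(f)\le\epsilon$ for all $f\in\mathcal F$.
- $k^*(\epsilon)$ is the least $k$ such that, for every finitely supported prior $\pi$ on $\mathcal F$, the embedding $x\mapsto(\sqrt{\pi(f)}\,f(x))_f$ has $k$-means cost at most $\epsilon$ under $P_{\mathcal X}$.

> **Corollary 2.** $S^*(\epsilon)\le k^*(\epsilon)\le m^*(\epsilon)$ and $m^*(3\epsilon)\le C\,S^*(\epsilon)$.

*Remark.* For targets bounded by 1, the same holds for $\kappa^2$ up to a factor $1/\epsilon$. Take an $m$-class partition of accuracy $\epsilon\le1$, and with probability $\epsilon$ replace its label by a uniform one. This gives $\kappa^2\le m/\epsilon$ and accuracy $5\epsilon$. So, up to constant factors in the accuracy, polynomial complexity is attainable exactly when $k^*$ is polynomial.

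### 5.3 Labels from Unlabeled Data

The labels above depend on $P_{\mathcal X}$. For bounded targets they can be learned, at the cost of an additive error.

> **Proposition 3.** From $p(a\mid x)$ and $N$ i.i.d. unlabeled inputs, one can construct a labeling $c$ of $\mathcal A$, with at most $CS$ classes in expectation, such that
> $$\mathbb E\sup_{f=\Gamma^*g,\ |g|\le1}\Big[\mathcal E_{c(A)}(f)-3\,\mathcal E_A(f)\Big]\le C\sqrt{S/N}.$$

## 6 Conclusion

The trace of an augmentation behaves like a number of classes. Whatever prior knowledge an augmentation of trace $S$ expresses in the RKHS framework, a noisy labeling with $O_\eta(S)$ classes expresses it too. The search for augmentations of bounded complexity is therefore a search for good labelings.

The closest earlier results are the linear-size spectral sparsifiers of Batson et al. (2012) and their stable-rank version by Cohen et al. (2016). The former give relative error, with size proportional to the ambient dimension. The latter have size proportional to the trace, but give additive error and do not produce a conditional distribution. Appendix A discusses further work.

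**Limitations and open problems.** The optimal power of $1/\eta$ in Theorem 1 lies between 1 and 11, and we have not determined it. Our equivalence concerns squared loss under a fixed data distribution, and we make no claim about running time. An augmentation may well be the most convenient way to specify its labeling. Finally, when $S$ is exponential our label sets are exponential too, so these results do not explain why masking works with the amounts of data used in practice.

## References

- Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- M. Caron, P. Bojanowski, A. Joulin, M. Douze. Deep clustering for unsupervised learning of visual features. *ECCV*, 2018.
- M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.
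- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
- M. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- D. Johnson, A. El Hanchi, C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
- L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.
- Y. T. Lee, H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
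- H. Li, A. Schild. Spectral subspace sparsification. *FOCS*, 2018.
- A. Loukas. Graph reduction with spectral and cut guarantees. *JMLR*, 2019.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.
- S. Oveis Gharan, L. Trevisan. Partitioning into expanders. *SODA*, 2014.
- V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- R. Zhai. *Contextures: The Mechanism of Representation Learning*. PhD thesis, arXiv:2504.19792, 2025.
- R. Zhai, B. Liu, A. Risteski, Z. Kolter, P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*, 2024.

## Appendix A: Related Work

**Labels and augmentations.** Zhai (2025) treats labels and augmentations as two kinds of context within one spectral theory. Clustering methods such as DeepCluster (Caron et al., 2018) pretrain on discrete pseudo-labels, and Dai et al. (2026) interpret them as latent-variable spectral methods. Theorem 1 shows that a suitable discrete latent variable always exists, and bounds its size.

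**Sparsification.** Lemma 4 combines known ideas. These are the barrier of Batson et al. (2012), its variational form (Allen-Zhu et al., 2015), adaptive sampling (Lee and Sun, 2015), summands of high rank (de Carli Silva et al., 2016), indefinite summands (Reis and Rothvoss, 2020; Lau et al., 2025), and dependence on the trace (Cohen et al., 2016). The new part is Appendix B.2, which turns such a selection into an exact conditional distribution with relative error on all functions.

**Graph reduction.** Loukas (2019) and Li and Schild (2018) reduce a graph while preserving a quadratic form on a given subspace. Oveis Gharan and Trevisan (2014) partition a graph into few expanders, with losses polynomial in the number of eigenvalues used.

**Channel simulation.** Assigning inputs to sampled outputs in proportion to likelihood is the soft-covering idea of Wyner (1975) and Cuff (2013). With shared randomness, a channel can be simulated exactly using about $I(X;A)$ bits (Li and El Gamal, 2018). In our setting the shared randomness would count as part of the label. Theorem 1 needs none and uses $\log_2S+O(\log(2/\eta))$ bits, in exchange for preserving prediction errors rather than the joint law.

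## Appendix B: Proofs for Section 3

### B.1 Online Selection of Views

**Lemma 4.** *Let $k:\mathcal A\to(0,\infty)$ have mean $S$. Let $n\ge1$, let $T\ge9n$ be an integer, and put $\theta=1/T$. In each round $j\le T$ we are shown symmetric matrices $C_j(a),W_j(a)$ of a fixed size, which may depend on earlier choices and satisfy*

$$-W_j(a)\preceq C_j(a)\preceq W_j(a),\qquad\mathbb EW_j(A)\preceq I,\qquad\operatorname{Tr}\mathbb EW_j(A)\le n.$$

*We can answer each round with a view $a_j$ and a weight $0<w_j\le2\theta S/k(a_j)$ so that, after every round $t$,*

$$\Big\|\sum_{j\le t}\big(w_jC_j(a_j)-\theta\,\mathbb EC_j(A)\big)\Big\|\le16\sqrt{n/T}.$$

*Proof.* Replace $C_j$ by $C_j\oplus(-C_j)$ and $W_j$ by $W_j\oplus W_j$. The trace bound becomes $n'=2n$, and every partial sum $Z$ has a symmetric spectrum. Put $\alpha=\sqrt{32\theta}$ and

$$\Phi(Z)=\min\Big\{u+\alpha^2\operatorname{Tr}\big((uI-Z)^{-1}-I/u\big):\ u>\|Z\|,\ u\ge\alpha\sqrt{n'}\Big\}.$$

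By symmetry of the spectrum the trace term is nonnegative. Hence $\Phi(Z)\ge\|Z\|$, and $\Phi(0)=\alpha\sqrt{n'}$.

Fix a round and drop the index $j$. Let $u$ be a minimizer, $G=(uI-Z)^{-1}$ and $H=G-I/u$. The derivative in $u$ is nonnegative at the minimizer, so

$$\alpha^{-2}\ge\operatorname{Tr}(G^2-I/u^2)=\operatorname{Tr}H^2+\tfrac2u\operatorname{Tr}H\ge\operatorname{Tr}H^2.$$

The matrix $\bar W=\mathbb EW(A)$ has Frobenius norm at most $\sqrt{n'}$. Therefore

$$\operatorname{Tr}(G\bar W)\le\frac{n'}u+\frac{\sqrt{n'}}\alpha\le b:=\frac{2\sqrt{n'}}\alpha,\qquad\operatorname{Tr}(G^2\bar W)\le\frac{2n'}{u^2}+\frac2{\alpha^2}\le\frac4{\alpha^2}.$$

Let $\rho(a)=\operatorname{Tr}(GW(a))/b+k(a)/S$, whose mean $\bar\rho$ is at most 2. Draw $a$ with probability $p(a)\rho(a)/\bar\rho$ and set $w=\theta\bar\rho/\rho(a)$. Then $w\le2\theta S/k(a)$ and $w\operatorname{Tr}(GW(a))\le2\theta b$. For any $\varphi$, the mean of $w\varphi(a)$ is $\theta\,\mathbb E\varphi(A)$.

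The increment $D=wC(a)-\theta\,\mathbb EC(A)$ has mean zero, and $\|G^{1/2}DG^{1/2}\|\le3\theta b\le1/2$. So $u$ remains admissible for $Z+D$, and

$$(uI-Z-D)^{-1}\preceq G+GDG+2\,GDGDG.$$

Writing $C=W^{1/2}OW^{1/2}$ with $\|O\|\le1$ shows that $CGC\preceq\operatorname{Tr}(GW)\,W$. Since $\operatorname{Tr}(GDGDG)=\|G^{1/2}DG\|_F^2$, and a variance is at most a second moment,

$$\mathbb E\operatorname{Tr}(GDGDG)\le\mathbb E\big[w^2\operatorname{Tr}(GW)\operatorname{Tr}(G^2W)\big]\le8\theta^2b/\alpha^2.$$

Thus some choice of $a$ raises $\Phi$ by at most $16\theta^2b$. Making this choice in every round keeps $\Phi\le\alpha\sqrt{n'}+32\theta\sqrt{n'}/\alpha=16\sqrt{n/T}$. ∎

### B.2 Proof of Theorem 1

It suffices to obtain relative error $O(\eta)$ for $\eta\le10^{-3}$ and then rescale $\eta$. Set

$$\delta=\eta^3,\qquad n=6S/\delta,\qquad T=\lceil256\,n/\eta^8\rceil,\qquad\theta=1/T.$$

The error in Lemma 4 is then at most $\eta^4$. We will use $2T=O(S\eta^{-11})$ labels.

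**Step 1: notation.** Let

$$r(x,a)=\frac{p(x,a)}{p(x)p(a)},\qquad k(a)=\mathbb E[r(X,a)\mid A=a]=\|r(\cdot,a)\|^2.$$

Then $\mathbb Ek(A)=S$. Call $(x,a)$ *heavy* if $r(x,a)>k(a)/\delta$. By Markov's inequality, $\Pr[\text{heavy}\mid a]\le\delta$ for every $a$.

Let $L$ be the span of the eigenfunctions of $K$ with eigenvalue above $\delta$, so $\dim L\le S/\delta$. Write $f=f_L+f_H$ with $f_L\in L$ and $f_H\perp L$. Define

$$e(x,a)=f_L(x)-\Gamma f_L(a),\qquad z(x,a)=e(x,a)+f_H(x),\qquad M(x)=\mathbb E[e^2\mid x],$$

and $\|f\|_*^2=\mathcal E_A(f_L)+\|f_H\|^2$. We have $\mathbb E[e\mid A]=0$ and $\mathbb E[ef_H]=\langle(I-K)f_L,f_H\rangle=0$. Consequently

$$\mathbb Ez^2=\|f\|_*^2,\qquad(1-\delta)\|f\|_*^2\le\mathcal E_A(f)\le\|f\|_*^2.\tag{2}$$

If $\|f\|_*=0$, then $f_H=0$ and $e$ vanishes on the support of $p$. So the quadratic forms in $f$ below are matrices on the quotient by these functions, in a $\|\cdot\|_*$-orthonormal basis.

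**Step 2: selecting landmarks.** We maintain a function $\Delta_j(x)$, and a function $V_j(x)$ that depends linearly on $f_L$. Both start at zero. In round $j$, let $U_j=\{x:|\Delta_{j-1}(x)|>\eta\}$ be the frozen set. Let $\chi_j(x,a)$ be the indicator that

$$(x,a)\text{ is not heavy},\qquad x\notin U_j,\qquad\Pr[X\in U_j\mid a]\le\tfrac14.$$

Once $(a_j,w_j)$ has been chosen, put $u_j(x)=w_j\,r(x,a_j)\chi_j(x,a_j)$ and

$$\begin{aligned}\Delta_j(x)&=\Delta_{j-1}(x)+u_j(x)-\theta\,\mathbb E[\chi_j\mid x],\\V_j(x)&=V_{j-1}(x)+u_j(x)e(x,a_j)-\theta\,\mathbb E[\chi_je\mid x].\end{aligned}$$

Note that $\mathbb E[u_j(X)\varphi(X,a_j)]=w_j\mathbb E[\chi_j\varphi\mid a_j]$ for every $\varphi$.

We choose $(a_j,w_j)$ by Lemma 4, applied to the direct sum of the five forms below. Block 3 is a form in $h\in L^2(P_{\mathcal A})$, and the others are forms in $f$. We write $\mathbb E_a$ for expectation over $X$ given $A=a$.

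| Block | $C_j(a)$ | $W_j(a)$ |
|---|---|---|
| 1 | $\mathbb E_a[\chi_je^2]$ | $\mathbb E_a[e^2]$ |
| 2 | $\eta^{-1}\mathbb E_a[\chi_j\Delta_{j-1}M]$ | $\mathbb E_a[M]$ |
| 3 | $\eta^{-1}\mathbb E_a[\chi_j\Delta_{j-1}(\Gamma^*h)^2]$ | $\mathbb E_a[(\Gamma^*h)^2]$ |
| 4 | $\mathbb E_a[\chi_jV_{j-1}e]$ | $\frac12\mathbb E_a[V_{j-1}^2+e^2]$ |
| 5 | $(\mathbb E_a[\chi_jz])^2$ | $(\mathbb E_a[\chi_jz])^2$ |

Each block has $-W_j\preceq C_j\preceq W_j$. Each also has $\mathbb EW_j\preceq I$, provided that $\mathbb EV_{j-1}^2\le\|f\|_*^2$, which we verify below.

Blocks 1, 2 and 4 depend only on $f_L$, so each has mean trace at most $\dim L$. Block 3 has mean trace $S$. In block 5, the functional $f\mapsto\mathbb E_a[\chi_je]+\mathbb E_a[\chi_jf_H]$ has squared norm at most $\operatorname{Tr}\mathbb E_a[e^2]+k(a)$, so the mean trace is at most $\dim L+S$. The total is at most $n$.

The bound on $w_j$ gives $u_j\le2\theta S/\delta\le\eta^8$. Also $\theta\le\eta^8$. Suppose the hypotheses of Lemma 4 hold through round $t$, and expand

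$$V_t^2=\sum_{j\le t}\big[2V_{j-1}(V_j-V_{j-1})+(V_j-V_{j-1})^2\big].$$

Block 4 bounds the mean of the first sum. For the second, use $(V_j-V_{j-1})^2\le2\eta^8u_j\,e(\cdot,a_j)^2+2\theta^2M$ and block 1. This gives

$$\mathbb EV_t^2\le\big(2\eta^4+2\eta^8(1+\eta^4)+2\theta\big)\|f\|_*^2\le3\eta^4\|f\|_*^2.\tag{3}$$

So the hypotheses hold in round $t+1$, and by induction in all rounds.

**Step 3: the frozen set is negligible.** The value of $\Delta$ does not change at a frozen point. Hence the sets $U_j$ increase to $U:=U_{T+1}$, and $|\Delta_T|\le2\eta$. It follows that $\sum_ju_j\le2$ and

$$\sum_j(\Delta_j-\Delta_{j-1})^2\le\sum_j(u_j^2+\theta^2)\le3\eta^8.$$

Therefore, pointwise,

$$\eta^2\mathbf 1_U\le\Delta_T^2\le2\sum_j\Delta_{j-1}(\Delta_j-\Delta_{j-1})+3\eta^8.$$

Multiply by $M$ or by $(\Gamma^*h)^2$, take expectations, and apply block 2 or block 3. Since $2\eta^3+3\eta^6\le3\delta$,

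$$\mathbb E[\mathbf 1_Ue^2]\le3\delta\,\mathcal E_A(f_L),\qquad\|\mathbf 1_U\Gamma^*h\|^2\le3\delta\|h\|^2\qquad\text{for all }f,h.\tag{4}$$

Taking adjoints also gives $\|\Gamma(\mathbf 1_U\varphi)\|^2\le3\delta\|\varphi\|^2$.

**Step 4: the labels.** Define a measure $q$ on triples (input, view, label) as follows.

- The *landmark label* $j\in[T]$ has mass $p(x)u_j(x)$ at $(x,a_j)$.
- The *reserve label* $j'$, for $j\in[T]$, has mass $\nu(x,a)\sigma(j\mid a)$ at $(x,a)$, where
$$\nu(x,a)=p(x,a)\Big(\eta^2+\theta\sum_i\big(1-\chi_i(x,a)\big)\Big).$$

The stochastic kernel $\sigma$ is chosen below. Whatever it is, every $\varphi(x,a)$ has integral

$$q[\varphi]=(1+\eta^2)\mathbb E\varphi+\sum_j\big(w_j\mathbb E_{a_j}[\chi_j\varphi]-\theta\,\mathbb E[\chi_j\varphi]\big).\tag{5}$$

In particular, the input marginal of $q$ is $p(x)(1+\eta^2+\Delta_T(x))$.

We claim that $\sigma$ can be chosen so that

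$$\sum_{x,a,j}\nu(x,a)\sigma(j\mid a)\big(\Gamma f(a)-\Gamma f(a_j)\big)^2\le40\eta^2\,\mathcal E_A(f)\qquad\text{for all }f\in L.\tag{6}$$

Apply the minimax theorem to kernels $\sigma$ and positive semidefinite operators of trace one on $L$. It then suffices, for each finite family $F=(f_1,\dots,f_s)$ in $L$, to find a $\sigma$ that satisfies the sum of (6) over the family.

Send $a$ to a landmark that minimizes $|\Gamma F(a)-\Gamma F(a_j)|$, and call the minimum $h(a)$. We must show that $Q:=\nu[h^2]$ is at most $40\eta^2E$, where $E=\sum_i\mathcal E_A(f_i)$. Let

$$\phi(x)=\min_j|F(x)-\Gamma F(a_j)|,\qquad D(x,a)=|F(x)-\Gamma F(a)|.$$

Then $|\phi(x)-h(a)|\le D(x,a)$ and $\mathbb ED^2=E$. By (5) and block 1, $q[D^2]\le2E$. Since $h$ vanishes at the landmarks, $q[h^2]=Q$. The input marginal of $q$ is at least $p/2$, so

$$\mathbb E\phi^2\le2q[\phi^2]\le8E+4Q,\qquad\mathbb Eh^2\le2\,\mathbb E\phi^2+2E\le18E+8Q.\tag{7}$$

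In the other direction, $1-\chi_i\le\mathbf 1_{\rm heavy}+\mathbf 1_U(x)+4\Pr[X\in U\mid a]$. Hence

$$Q\le(\eta^2+\delta)\,\mathbb Eh^2+5\,\mathbb E[\mathbf 1_U(X)h(A)^2].$$

We have $\operatorname{Var}(h(A)\mid x)\le\mathbb E[(h(A)-\phi(x))^2\mid x]\le\mathbb E[D^2\mid x]$. By (4),

$$\mathbb E[\mathbf 1_U(X)h(A)^2]\le\|\mathbf 1_U\Gamma^*h\|^2+\mathbb E[\mathbf 1_UD^2]\le3\delta\,\mathbb Eh^2+3\delta E.$$

Combining these bounds with (7) gives

$$Q\le2\eta^2\,\mathbb Eh^2+\eta^2E\le37\eta^2E+16\eta^2Q.$$

So $Q\le40\eta^2E$, which proves (6).

**Step 5: the prediction errors.** Let $\operatorname{dist}(\cdot)$ be the distance in $L^2(q)$ to the functions of the label. On the labels $j$ and $j'$,

$$f(x)=z(x,a)+\Gamma f_L(a_j)+\big(\Gamma f_L(a)-\Gamma f_L(a_j)\big).$$

The middle term is a function of the label, and the last term vanishes on landmark labels. By (6),

$$|\operatorname{dist}(f)-\operatorname{dist}(z)|\le7\eta\|f\|_*.\tag{8}$$

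If $\|f\|_*=0$, both distances are zero. Otherwise normalize $\|f\|_*=1$. By (5), block 1 and (3),

$$|q[z^2]-1|\le\eta^2+\eta^4+2|\mathbb E[V_Tf_H]|+|\mathbb E[\Delta_Tf_H^2]|\le3\eta.\tag{9}$$

It remains to bound the projection of $z$ onto the functions of the label. Let

$$\omega(a)=|\Gamma f_H(a)|+\mathbb E_a[\mathbf 1_{\rm heavy}|z|]+\mathbb E_a[\mathbf 1_U|e|]+\mathbb E_a[\mathbf 1_U|f_H|].$$

The first two terms have norm at most $\sqrt\delta$, by the choice of $L$ and by Cauchy–Schwarz. The last two have norm at most $\sqrt{3\delta}$, by Step 3. Thus $\|\omega\|^2\le36\delta$.

For all $j$ and $a$, both $|\mathbb E_a[\chi_jz]|$ and $|\mathbb E_a[(1-\chi_j)z]|$ are at most $\omega(a)$. Indeed, $\mathbb E_az=\Gamma f_H(a)$, and either $\chi_j(\cdot,a)\equiv0$ or $1-\chi_j(\cdot,a)\le\mathbf 1_{\rm heavy}+\mathbf 1_U$.

Landmark label $j$ has mass $w_j\mathbb E_{a_j}\chi_j$, which is either zero or at least $w_j/2$. By block 5, the contribution of the landmark labels to the squared norm of the projection is at most

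$$2\sum_jw_j\big(\mathbb E_{a_j}[\chi_jz]\big)^2\le2(\|\omega\|^2+\eta^4)\le\eta.$$

By Cauchy–Schwarz, the contribution of the reserve labels is at most

$$\sum_a\frac{\big(\sum_x\nu(x,a)z(x,a)\big)^2}{\sum_x\nu(x,a)}\le\sum_a\frac{\big(2p(a)\omega(a)\big)^2}{\eta^2p(a)}\le144\eta.$$

Together with (2), (8) and (9), this shows that for every $f$,

$$\operatorname{dist}(f)^2=\sum_y\min_b\sum_xq(x,y)(f(x)-b)^2=(1\pm O(\eta))\,\mathcal E_A(f).$$

Finally, give $(X,Y)$ the joint law $q(x,y)/(1+\eta^2+\Delta_T(x))$. Its input marginal is exactly $P_{\mathcal X}$. Each weight changes by a factor $1\pm O(\eta)$, and the displayed expression is monotone and homogeneous in the weights. Hence $\mathcal E_Y(f)=(1\pm O(\eta))\mathcal E_A(f)$. ∎

### B.3 Proof of Corollary 1

The eigenvalue bound follows from the Courant–Fischer theorem. The upper bound in Theorem 1 says that $K\preceq K':=(\tilde K+\eta I)/(1+\eta)$. Therefore

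$$\langle f,K'^{-1}f\rangle=\sup_h\big(2\langle f,h\rangle-\langle h,K'h\rangle\big)\le\|f\|_{\mathcal H_\Gamma}^2.$$

Subtracting $\|f\|^2$ gives

$$\big\langle f,(I-\tilde K)(\tilde K+\eta I)^{-1}f\big\rangle\le\|f\|_{\mathcal H_\Gamma}^2-\|f\|^2.\tag{10}$$

The operator on the left is positive semidefinite. On the complement of the top-$d$ eigenspace of $\tilde K$, it is at least

$$\frac{1-\tilde\lambda_{d+1}}{\tilde\lambda_{d+1}+\eta}\ge\frac{(1-\eta)(1-\lambda_{d+1})}{\lambda_{d+1}+2\eta}.$$

Now apply (1). ∎

## Appendix C: Proofs for Section 4

We use Theorem 1.4 of Marcus et al. (2015): *if $v_i$ are finitely many independent random vectors with finite support, $\sum_i\mathbb Ev_iv_i^\top=I$, and $\mathbb E\|v_i\|^2\le\delta$ for all $i$, then $\|\sum_iv_iv_i^\top\|\le(1+\sqrt\delta)^2$ with positive probability.* The conclusion also holds when $\sum_i\mathbb Ev_iv_i^\top\preceq I$, since we can add short deterministic vectors.

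**Lemma 5.** *Let $Y$ be a noisy labeling with $m$ classes, $L$ a subspace of $L^2(P_{\mathcal X})$, and $\eta>0$. There is a partition $c$ with at most $m+\eta^{-2}\dim L$ classes such that $\mathcal E_{c(X)}\le(1+\eta)^2\mathcal E_Y$ on $L$.*

*Proof.* Draw $Y_x\sim p(y\mid x)$ independently for each $x$. Let $v_x$ be the functional

$$f\mapsto\sqrt{p(x)}\,\big(f(x)-\mathbb E[f(X)\mid Y=Y_x]\big).$$

Regard it as a vector, using the inner product $\mathcal E_Y$ on $L$ modulo its null space. Then $\sum_x\mathbb Ev_xv_x^\top=I$, so at most $\eta^{-2}\dim L$ inputs have $\mathbb E\|v_x\|^2>\eta^2$. Give each of these inputs a class of its own, which incurs no error. For the others, the cited theorem gives an outcome with $\sum v_xv_x^\top\preceq(1+\eta)^2I$. Set $c(x)=Y_x$ for that outcome. ∎

**Proof of Theorem 2.** Assume $\eta\le1/2$, and rescale it at the end. Let $L$ be the span of the eigenfunctions with eigenvalue above $\eta$, and write $f=f_L+f_H$ as before. Theorem 1 and Lemma 5 give a partition with $O(S\eta^{-11})$ classes such that

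$$\mathcal E_{c(X)}\le\beta\,\mathcal E_A\quad\text{on }L,\qquad\text{with }\beta=(1+\eta)^3.\tag{11}$$

(a) We have $\|f_H\|^2\le\mathcal E_A(f_H)/(1-\eta)$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathcal E_{c(X)}(f)\le\Big(\sqrt{\beta\,\mathcal E_A(f_L)}+\|f_H\|\Big)^2\le\Big(\beta+\frac1{1-\eta}\Big)\mathcal E_A(f).$$

(b) Apply (11) with the roles of $X$ and $A$ exchanged. The trace is unchanged, and $L$ becomes $\Gamma L$. Let $\Pi$ be conditional expectation given $c(A)$. Then

$$\|(I-\Pi)\Gamma f_L\|^2\le\beta\langle f_L,K(I-K)f_L\rangle\le\beta\,\mathcal E_A(f_L),\qquad\|\Gamma f_H\|^2\le\frac\eta{1-\eta}\mathcal E_A(f_H).$$

It follows that

$$\mathcal E_{c(A)}(f)=\mathcal E_A(f)+\|(I-\Pi)\Gamma f\|^2\le\Big(1+\beta+\frac\eta{1-\eta}\Big)\mathcal E_A(f).$$

The identity also gives the lower bound. The claim about $\kappa$ is the data processing inequality for the $\chi^2$-divergence.

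(c) By the calculations in (a) and (b), it suffices to obtain (11) with $\beta=O(\eta)$. Let $\ell=\lceil\eta^{-2}\rceil$, and apply Theorem 1 with accuracy $\zeta=1/\ell$. Let $Y_1,\dots,Y_\ell$ be conditionally independent copies of the resulting label.

Predict $f(X)$ by $\frac1\ell\sum_i\mathbb E[h(X)\mid Y_i]$, where $h=(1+\zeta)(\tilde K+\zeta I)^{-1}f$. The mean squared error is

$$\|f-\tilde Kh\|^2+\zeta\langle h,(\tilde K-\tilde K^2)h\rangle.$$

At an eigenvalue $t$ of $\tilde K$, this form in $f$ has the value

$$\frac{\zeta(1-t)\big[\zeta(1-t)+(1+\zeta)^2t\big]}{(t+\zeta)^2}\le4\zeta\,\frac{1-t}{t+\zeta}.$$

By (10) with $\zeta$ in place of $\eta$, the error for $f\in L$ is at most

$$4\zeta\big(\|f\|_{\mathcal H_\Gamma}^2-\|f\|^2\big)\le\frac{4\zeta}\eta\,\mathcal E_A(f)\le4\eta\,\mathcal E_A(f).$$

Now apply Lemma 5 to the label $(Y_1,\dots,Y_\ell)$, which has at most $(CS\ell^{11})^\ell$ classes. ∎

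## Appendix D: Proofs for Section 5

**Proof of Theorem 3.** (a) Let $X$ be uniform on $D$ points. Let $A=X$ with probability $2\eta$, and let $A$ be blank otherwise. The nonconstant eigenfunctions have eigenvalue $2\eta$, and by symmetry $\kappa^2=S=1+2\eta(D-1)$.

If $Y$ has fewer than $D$ classes, then $\tilde K$ has a unit null vector $f$, which is orthogonal to the constants. Then $\mathcal E_Y(f)=1>(1+\eta)(1-2\eta)=(1+\eta)\mathcal E_A(f)$.

(b) Choose a rational $\alpha\in(0,1/4)$ such that $v=4\alpha(1-\alpha)$ satisfies $\Lambda(1+v)<2$. Let $X$ be uniform on $\{\pm1\}^s$, where $\alpha s$ is an integer. Obtain $A$ by flipping a uniformly random set of exactly $\alpha s$ coordinates. With $h_2$ the binary entropy,

$$S=\kappa^2=2^s\Big/\binom s{\alpha s}=2^{s(1-h_2(\alpha))+o(s)},\qquad\Gamma x_i=(1-2\alpha)a_i,\qquad(I-K)x_i=vx_i.$$

Suppose $\mathcal E_{c(X)}\le\Lambda\mathcal E_A$. Let $t_i=x_i-\mathbb E[x_i\mid c(X)]$ and $v_i=\|t_i\|^2$. Testing the inequality on $x_i+t_i$ gives $4v_i\le\Lambda(v+2vv_i+v_i)$. Hence

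$$v_i\le\frac{\Lambda v}{4-\Lambda-2\Lambda v}<v.$$

Suppose instead that $\mathcal E_{c(A)}\le\Lambda\mathcal E_A$, and let $v_i=\mathbb E\operatorname{Var}(A_i\mid c(A))$. Testing on $x_i$ gives $v+(1-v)v_i\le\Lambda v$. Hence $v_i\le(\Lambda-1)v/(1-v)<v$.

In either case, $c$ partitions a uniform cube so that each coordinate has mean conditional variance at most $4\alpha'(1-\alpha')$, for some $\alpha'<\alpha$ independent of $s$. Let $b_i$ be the conditional mean of coordinate $i$ given the class, so that $\mathbb Eb_i^2\ge(1-2\alpha')^2$. The function

$$1-h_2\Big(\frac{1-b}2\Big)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)\ln2}$$

is convex and increasing in $b^2$. Since the coordinates are independent, the entropy of the class is at least the sum of its mutual informations with them. So the number $m$ of classes satisfies

$$\log_2m\ge\sum_i\mathbb E\Big[1-h_2\Big(\frac{1-b_i}2\Big)\Big]\ge s\,(1-h_2(\alpha')).$$

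For some $\gamma>0$ and all large $s$, this is at least $(1+\gamma)\log_2S$. ∎

**Proof of Corollary 2.** The $k$-means cost of a partition $c$ under the prior $\pi$ is $\sum_f\pi(f)\mathcal E_{c(X)}(f)$. Hence $k^*\le m^*$.

There are finitely many partitions. By the minimax theorem and compactness, there is a random partition $c$, with at most $k^*$ classes, such that $\mathbb E_c\,\mathcal E_{c(X)}(f)\le\epsilon$ for every $f\in\mathcal F$. The operator of the augmentation $A=(c,c(X))$ is an average of projections of rank at most $k^*$. Hence $S^*\le k^*$. The last inequality is Theorem 2(a). ∎

**Proof of Proposition 3.** Apply Theorem 2(b), with factor 3, to the empirical distribution $\hat P$. Put the views of empirical probability zero in the first class. Writing $r_i=r(x_i,a)$, the empirical trace is

$$\hat S=\sum_ap(a)\frac{\sum_ir_i^2}{\sum_ir_i},$$

with $0/0=0$. The $r_i$ have mean 1 and second moment $k(a)$. If $\sum_ir_i\ge N/2$, the ratio is at most $\frac2N\sum_ir_i^2$. Otherwise it is at most $N/2$, and by Chebyshev's inequality this case has probability at most $4k(a)/N$. Thus $\mathbb E\hat S\le4S$.

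For $|g|,|g'|\le1$, define

$$\ell_{g,g'}(x)=\mathbb E\big[(\Gamma^*g(x)-g'(A))^2\mid x\big]=(\Gamma^*g-\Gamma^*g')^2-(\Gamma^*g')^2+\Gamma^*(g'^2).$$

The functions $\Gamma^*g$ are bounded by 1 and lie in the unit ball of $\mathcal H_\Gamma$, whose Rademacher complexity is at most $\sqrt{S/N}$. By symmetrization and the contraction inequality, $\xi=\sup_{g,g'}|(\hat P-P_{\mathcal X})\ell_{g,g'}|$ has mean $O(\sqrt{S/N})$.

Given $f=\Gamma^*g$, let $g'$ be the best predictor of $f(X)$ from $c(A)$ under $\hat P$. Both $g'$ and $\Gamma f$ are bounded by 1, so

$$\mathcal E_{c(A)}(f)\le\hat P\ell_{g,g'}+\xi\le3\hat P\ell_{g,\Gamma f}+\xi\le3\,\mathcal E_A(f)+4\xi.\qquad∎$$

## Appendix E: Infinite Spaces

Suppose $S<\infty$. Then $\Gamma$ is compact, the space $\mathcal N=\ker(I-K)$ has finite dimension, and $I-K\succeq\gamma I$ on $\mathcal N^\perp$ for some $\gamma>0$.

Each $f\in\mathcal N$ satisfies $f(X)=\Gamma f(A)$ almost surely. So $\mathbf 1\{f\in J\}\in\mathcal N$ for every Borel set $J$, and $f$ takes finitely many values.

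Choose finite partitions of $\mathcal X$ and $\mathcal A$, with conditional expectations $\Pi$ and $\Pi'$, for which the functions in $\mathcal N$ and $\Gamma\mathcal N$ are measurable. By approximating finitely many singular functions by simple functions, we can also ensure that $\Gamma_\circ=\Pi'\Gamma\Pi$ satisfies $\|\Gamma_\circ-\Gamma\|\le\eta\gamma/2$. Then $K_\circ=\Gamma_\circ^*\Gamma_\circ$ agrees with $K$ on $\mathcal N$, and $\|K_\circ-K\|\le\eta\gamma$. Therefore

$$(1-\eta)(I-K)\preceq I-K_\circ\preceq(1+\eta)(I-K).$$

Apply the finite theorems to the cells. For a labeling of the input cells, both its operator and $K_\circ$ vanish on $\ker\Pi$, so the inequalities extend to all $f$.

For a partition $c$ of the views, with projection $\Pi_c$, the true operator is $\Gamma^*\Pi_c\Gamma$. It differs from $\Gamma_\circ^*\Pi_c\Gamma_\circ$ by at most $\eta\gamma$ in norm, and both operators fix $\mathcal N$ pointwise. The additional error is therefore at most $\eta\,\mathcal E_A(f)$. Rescaling $\eta$ gives Theorems 1 and 2 in general. ∎
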